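# Backward neural network algorithms for stochastic control with self-generated training measures: global convergence analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backward algorithms NNContPI and Hybrid-Now fit networks date by date on a training measure. Their known error bounds require this measure to dominate every transition law. We study what happens when the algorithm generates the measure itself, by repeating the backward sweep on the trajectories of the previous policy.

For discretized controlled diffusions whose optimal feedback is Lipschitz and nondegenerate, we prove that repeated NNContPI converges geometrically to the global optimum, up to one-step approximation and estimation errors. This holds from every initial policy, with constants that depend neither on the dimension nor on the number of time steps. The problem may be nonconvex and the noise may be degenerate. For smooth convex classes of networks, the volatility may be controlled.

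For Hybrid-Now, we show that the same repetition can diverge. We repair it by a relaxation whose weight increases exponentially with the date, and prove dimension-free global convergence under additive nondegenerate noise. In contrast, a training measure fixed in advance can require exponentially many samples in the dimension.

## 1. Introduction

Fix $T>0$ and an integer $N$, and set $h=T/N$, $t_n=nh$. We consider the Euler scheme of a controlled diffusion in $\mathbb R^d$:
$$
X_{n+1}=F(X_n,\alpha_n,\varepsilon_{n+1}),\qquad F(x,a,e)=x+h\,b(x,a)+\sqrt h\,\sigma(x,a)e,\qquad X_0=x_0. \tag{1.1}
$$
The $\varepsilon_n$ are independent standard Gaussian vectors in $\mathbb R^{d'}$. The control $\alpha$ is adapted and takes values in a closed convex set $\mathbb A\subset\mathbb R^q$. The cost to be minimized is
$$
J(\alpha)=\mathbb E\Big[\sum_{n=0}^{N-1}h f_n(X_n,\alpha_n)+g(X_N)\Big],
$$
where $f_n$ and $g$ are continuous with at most quadratic growth. With $P^a\varphi(x)=\mathbb E[\varphi(F(x,a,\varepsilon_1))]$, dynamic programming reads
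$$
V_N=g,\qquad Q_n(x,a)=hf_n(x,a)+P^aV_{n+1}(x),\qquad V_n(x)=\inf_{a\in\mathbb A}Q_n(x,a). \tag{1.2}
$$
We assume that the infimum is attained at some $a_n^*(x)$.

Huré, Pham, Bachouch and Langrené [7] proposed two neural network algorithms for (1.2), called NNContPI and Hybrid-Now. At date $n$, both fit a network on states drawn from a *training measure* $\mu_n$. The analysis in [7] assumes that every transition law has a bounded density with respect to that measure. Two difficulties remain.

1. *Training measure.* The density bound excludes degenerate noise. Even for $b=a$, $\sigma=I$ and states in the unit cube, it is at least $(2\pi h)^{-d/2}$. One would like to train only where the optimal process goes, but that region is unknown.
2. *Propagation of errors.* With $M$ samples per date, the estimation term for NNContPI grows exponentially in $N$, and the one for Hybrid-Now decays no faster than $M^{-1/(4N)}$. Neither bound is useful when $h\to0$.

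Section 3.3 of [7] suggests a remedy for the first difficulty: run the algorithm, simulate the resulting policy, use its marginal laws as new training measures, and repeat. For performance iteration, the same loop appears in Bagnell, Kakade, Ng and Schneider [1], in Kou, Peng and Xu [9], and in Peng, Kou and Zhang [15]. It is proved in [15] that exact sweeps decrease the cost and that their limit points are stationary. Global optimality is a different question. A network can be inaccurate away from its training states, so the later networks may penalize every move towards the optimal region.

Existing global results rest on other hypotheses.

- The analysis of fitted value iteration in [14] uses density ratios, and a class that is nearly stable under the Bellman operator.
- Zhou and Lu [19] prove global convergence of a policy gradient flow without function approximation. They work on a torus with uniformly elliptic noise, use a lower bound on the state density, and obtain dimension-dependent constants.
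- Reisinger, Stockinger and Zhang [16] update the feedback on the whole space, under conditions such as a short horizon or sufficiently convex costs.
- The finite-horizon landscape results of [2, 6] assume coverage, or gradient inequalities for the parametrized problem.
- Bokanowski, Chassagneux, Scaratti and Warin [3] dispense with densities, but assume that the joint minimization over all dates has been carried out.

Some structure is necessary. In general Markov decision processes, learning from rollouts can require exponentially many samples in the horizon, even when the class contains an optimal policy and the training measure covers every policy [11]. See also [10].

We show that regularity of the optimal feedback can replace coverage, provided that the training measure is regenerated. The results are as follows.

- Each sweep of NNContPI removes a fixed fraction of the gap to the **global** optimum, up to one-step errors. The fraction is independent of $d$, $q$ and $N$. Theorem 4.3 treats drift control with any class of Lipschitz networks. Theorem 4.4 treats controlled volatility, hence fully nonlinear Bellman equations.
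- The iteration suggested in [7] for Hybrid-Now can diverge, with arbitrarily small one-step errors (Proposition 4.11). With a date-dependent relaxation it converges globally, again at a rate independent of $d$, $q$ and $N$ (Theorem 4.7).
- The networks need only approximate $a_n^*$, and also $V_n$ for Hybrid-Now. The sample sizes are polynomial in $N$. For NNContPI with additive noise, the sample size per date does not depend on $N$ (Corollary 4.9).
- Under the same hypotheses, training measures fixed in advance can require $e^{\Omega(d)}$ samples (Proposition 4.10).

Several ingredients have precedents. Comparing an arbitrary trajectory with a regular solution of the Bellman equation is close to the uniqueness argument of the four step scheme [12]. Regression along the law of the process is known to be nonexpansive [18], and ellipticity is used for policy evaluation in [13]. Conservative policy updates go back to [8]. Our relaxation, which updates late dates faster than early ones, is similar in spirit to the nested iterations of [5].

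Section 2 collects notation and elementary tools, Section 3 describes the algorithms, and Section 4 contains the results and their main proofs. Auxiliary proofs are in the Appendices.

## 2. Preliminaries

### 2.1. Policies and Bellman gap

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a volatility matrix. Derivatives are measured in operator norm, as multilinear maps.

A *policy* is a sequence $\pi=(\pi_n)_{n<N}$ of Borel maps $\mathbb R^d\to\mathbb A$. It is $L$-Lipschitz if each $\pi_n$ is. We denote its state process by $X^\pi$, its cost-to-go by $V_n^\pi$, and its error by
$$
\mathcal E(\pi)=J(\pi)-V_0(x_0).
$$
The *Bellman gap* is
$$
G_n(x,a)=h^{-1}\big(Q_n(x,a)-V_n(x)\big)\ge0.
$$
Telescoping $V_k(X_k)$ along a trajectory of $\pi$ gives the performance difference identity (see [8]):
$$
W_n^\pi(x):=V_n^\pi(x)-V_n(x)=\mathbb E\Big[\sum_{k=n}^{N-1}h\,G_k(X_k,\pi_k(X_k))\,\Big|\,X_n=x\Big]. \tag{2.1}
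$$

### 2.2. Gaussian inequalities and a weighted estimate

Let $\varepsilon$ be a standard Gaussian vector, and let $\varphi$ be locally Lipschitz with a gradient of polynomial growth. Then
$$
|\mathbb E\nabla\varphi(\varepsilon)|^2\le\operatorname{Var}\varphi(\varepsilon)\le\mathbb E|\nabla\varphi(\varepsilon)|^2. \tag{2.2}
$$
The left inequality is Bessel's inequality, since $\mathbb E\nabla\varphi(\varepsilon)=\mathbb E[\varphi(\varepsilon)\varepsilon]$. The right one is the Gaussian Poincaré inequality. If $\varphi$ is $1$-Lipschitz, then also $\mathbb P(|\varphi(\varepsilon)-\mathbb E\varphi(\varepsilon)|>t)\le2e^{-t^2/2}$. See [4].

For $\lambda>0$, set
$$
\theta_n=e^{-\lambda(T-t_n)}. \tag{2.3}
$$
Unless otherwise indicated, sums run over $n=0,\dots,N-1$. The next lemma is a discrete form of the usual weighted estimate for backward SDEs.

**Lemma 2.1.** *Let $\kappa\ge1$. Let $y_n,z_n,m_n\ge0$ satisfy $y_N=0$, $hz_n\le y_{n+1}$ and*
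$$
\sqrt{y_n}\le\sqrt{y_{n+1}-hz_n}+\kappa h\sqrt{y_{n+1}+z_n+m_n}.
$$
*If $\lambda\ge6\kappa^2$ and $\lambda h\le1$, then*
$$
\sum h\theta_n(y_{n+1}+z_n)\le\frac{6\kappa^2}{\lambda}\sum h\theta_nm_n.
$$

**Proof.** Square the hypothesis, using $(u+v)^2\le(1+\frac{\lambda h}2)u^2+\frac3{\lambda h}v^2$. Since $3\kappa^2/\lambda\le\frac12$, we get
$$
y_n+\tfrac h2(y_{n+1}+z_n)\le\big(1+\tfrac{\lambda h}2+h\big)y_{n+1}+\tfrac{3\kappa^2}{\lambda}hm_n\le e^{\lambda h}y_{n+1}+\tfrac{3\kappa^2}{\lambda}hm_n.
$$
Multiply by $\theta_n$ and sum, using $\theta_ne^{\lambda h}=\theta_{n+1}$. ∎

## 3. Description of the algorithms

Let $\mathcal A$ be a class of networks $\mathbb R^d\to\mathbb A$, and $\mathcal V$ a class of networks $\mathbb R^d\to\mathbb R$. No particular architecture is imposed.

A *sweep* takes a policy $\pi$ as input and returns a policy $\hat a$. Throughout a sweep we write $X=X^\pi$. The training measure $\mu_n$ is the law of $X_n$, and $\|\cdot\|_n$ is the norm of $L^2(\mu_n)$. Expectations in the losses are taken with the previously fitted networks held fixed.

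### 3.1. Control learning by performance iteration

For $n=N-1,\dots,0$, NNContPI chooses $\hat a_n\in\mathcal A$ by approximately minimizing
$$
\mathcal L_n(A)=\mathbb E\Big[hf_n(X_n,A(X_n))+V^{\hat a}_{n+1}\big(F(X_n,A(X_n),\varepsilon_{n+1})\big)\Big]. \tag{3.1}
$$
In the empirical loss, $V_{n+1}^{\hat a}$ is replaced by the cost of one simulated path of $\hat a_{n+1},\dots,\hat a_{N-1}$. The same noise is used for every $A$.

We define the one-step errors
$$
\delta_n^{\rm esti}=\frac1h\Big(\mathcal L_n(\hat a_n)-\inf_{\mathcal A}\mathcal L_n\Big),\qquad
\delta_n^{\rm approx}=\inf_{A\in\mathcal A}\|A-a_n^*\|_n^2, \tag{3.2}
$$
and set $\delta_n=\delta_n^{\rm esti}+\delta_n^{\rm approx}$ and $\bar\delta=\sum h\delta_n$. The term $\delta_n^{\rm esti}$ contains both the statistical error and the optimization error at date $n$.

### 3.2. Control learning by hybrid iteration

Hybrid-Now starts from $\hat V_N=g$ and performs two operations for $n=N-1,\dots,0$.

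(i) It chooses $\hat a_n\in\mathcal A$ by approximately minimizing (3.1), with $\hat V_{n+1}$ in place of $V_{n+1}^{\hat a}$.

(ii) It chooses $\hat V_n\in\mathcal V$ by approximately minimizing
$$
\mathcal R_n(\Phi)=\operatorname{Var}\Big(hf_n(X_n,\hat a_n(X_n))+\hat V_{n+1}\big(F(X_n,\hat a_n(X_n),\varepsilon_{n+1})\big)-\Phi(X_n)\Big).
$$

Operation (ii) is least squares with a free intercept. We drop the intercept, since it affects none of the controls. The errors (3.2) are defined with the loss in (i), and we add
$$
\delta_n^V=\Big(\mathcal R_n(\hat V_n)-\inf_{\mathcal V}\mathcal R_n\Big)+\inf_{\Phi\in\mathcal V}\operatorname{Var}_{\mu_n}(\Phi-V_n).
$$

### 3.3. Training sets design

Start from any $\pi^0\in\mathcal A^N$, and let $\hat a$ be the output of the sweep with input $\pi^k$. We consider two updates:
$$
\text{plain iteration:}\quad\pi^{k+1}=\hat a,\qquad\qquad
\text{graded iteration:}\quad\pi_n^{k+1}=(1-\theta_n)\pi_n^k+\theta_n\hat a_n. \tag{3.3}
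$$
The weights $\theta_n$ are those of (2.3). Neither update adds exploration noise.

## 4. Convergence analysis

The following assumptions, with a constant $L\ge1$, are in force in the three theorems below.

**(HF)** $|b(x,a)-b(x',a')|+|\sigma(x,a)-\sigma(x',a')|\le L(|x-x'|+|a-a'|)$.

**(HA)** Every $A\in\mathcal A$ is $L$-Lipschitz.

**(HG)** For every $n$, we have $G_n(x,a)\ge L^{-2}|a-a_n^*(x)|^2$ and
$$
\big|\sqrt{G_n(x,a)}-\sqrt{G_n(x',a')}\big|\le L(|x-x'|+|a-a'|).
$$

Since $G_n(x,a_n^*(x))=0$, assumption (HG) implies that $a_n^*$ is $L^2$-Lipschitz and that
$$
L^{-2}|a-a_n^*(x)|^2\le G_n(x,a)\le L^2|a-a_n^*(x)|^2. \tag{4.1}
$$
In particular $V_n$ has at most quadratic growth, and the expectations below are finite.

**The letters $c$, $C$, $h_0$, $\lambda_0$ denote positive constants that depend only on $L$ and $T$.** The values of $c$ and $C$ may change from line to line.

In a standard class of problems, (HG) amounts to the Lipschitz continuity of the optimal feedback. This is the hypothesis used in [7] to obtain approximation rates.

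**Proposition 4.1.** *Let $\mathbb A=\mathbb R^q$, let $\sigma$ be constant, and let $b(x,a)=b_0(x)+b_1a$. Suppose that, for some $L_0$:*

- *the operator norms of $Db_0$ and $b_1$ are at most $L_0$;*
- *$Db_0$, $\nabla f_n$ and $\nabla g$ are $L_0$-Lipschitz, and $f_n(x,\cdot)$ is $L_0^{-1}$-strongly convex;*
- *either $b_0$ is affine, or $|\nabla_xf_n|,|\nabla g|\le L_0$.*

*If $a^*$ is $L_0$-Lipschitz and $h$ is small, then (HG) holds and each $\nabla V_n$ is $L$-Lipschitz. Both $L$ and the threshold on $h$ depend only on $L_0$ and $T$.*

**Proof.** See Appendix A. ∎

**Remark 4.2.** Assumption (HG) persists when $\mathbb A$ is replaced by a convex subset containing the range of $a^*$. It also persists when any number of independent problems are run in parallel and their costs are added, with $L$ increased by a factor of at most $\sqrt2$. Density bounds are multiplied together under this operation.

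### 4.1. Control learning by performance iteration (NNContPI)

We begin with drift control. Here the class $\mathcal A$ may be nonconvex and nonsmooth, for instance a class of deep ReLU networks satisfying (HA).

**Theorem 4.3.** *Assume (HF), (HA), (HG), and that $\sigma$ does not depend on $a$. Let $h\le h_0$. For every $\pi\in\mathcal A^N$ and every output $\hat a$ of the NNContPI sweep,*
$$
\mathcal E(\hat a)\le(1-c)\,\mathcal E(\pi)+C\bar\delta. \tag{4.2}
$$

When the volatility is controlled we need more regularity.

**(HS)** The class $\mathcal A$ and the functions $G_n(x,\cdot)$ are convex. The diameter of $\mathbb A$, $|b|$ and $|\sigma|$ are at most $L$. The functions $b,\sigma,f_n,g,V_n$ and all $A\in\mathcal A$ are $C^3$, with derivatives of orders $1$, $2$, $3$ bounded by $L$.

**Theorem 4.4.** *Assume (HF), (HA), (HG) and (HS). Then (4.2) holds for $h\le h_0$, with $\sigma$ allowed to depend on the control and to be degenerate.*

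**Comment.** If $\bar\delta\le\delta$ at every sweep, the plain iteration satisfies
$$
\mathcal E(\pi^k)\le(1-c)^k\mathcal E(\pi^0)+C\delta.
$$
When the initial error is polynomial in $d$, accuracy $\eta+C\delta$ is reached after $O(\log(d/\eta))$ sweeps. The training measures may be singular with respect to the optimal law at every sweep.

**Remark 4.5.** The conditions in (HG) and (HS) are natural for smooth fully nonlinear equations. Let $v$ solve the Bellman equation of the continuous-time problem with running cost $f$, and put
$$
\mathcal G=\partial_tv+b\cdot\nabla v+\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2v)+f.
$$
Suppose that $\mathbb A$ is bounded, that $v$ and the data are bounded with bounded derivatives of all orders, and that $\mathcal G$ is uniformly convex in $a$ with an interior minimum. Define $f_n$ by
$$
hf_n+P^av(t_{n+1},\cdot)-v(t_n,\cdot)=h\,\mathcal G(t_n,\cdot,\cdot).
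$$
Then $f_n=f+O(h)$, $V_n=v(t_n,\cdot)$ and $G_n=\mathcal G(t_n,\cdot,\cdot)$. The gradient of $G_n$ vanishes on the graph of $a_n^*$, so $|\nabla G_n|$ is bounded by a multiple of $\sqrt{G_n}$. The assumptions on the problem therefore hold uniformly in $N$. No convexity of $v$ is needed.

The proofs use the following lemma. Its first assertion says that a policy which is optimal from some state loses at most a quadratic amount from nearby states.

**Lemma 4.6.** *Let $\hat a\in\mathcal A^N$. Under (HF), (HA) and (HG), the function $\sqrt{W_n^{\hat a}}$ is $C$-Lipschitz. If (HS) also holds, then $W_n^{\hat a}$ is $C^3$, with derivatives of orders $1$, $2$, $3$ bounded by $C$.*

**Proof.** See Appendix B. ∎

**Proof of Theorem 4.3.**

*Step 1: reduction.* This step is valid for any $\sigma$. Write $W_n=W_n^{\hat a}$ and
$$
\gamma_n=\mathbb E\,G_n(X_n,\pi_n(X_n)),\qquad w_n=\mathbb E\,W_n(X_n),\qquad S_n=\sum_{k=n}^{N-1}h(\gamma_k+\delta_k).
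$$
By (2.1), $w_0=\mathcal E(\hat a)$ and $S_0=\mathcal E(\pi)+\bar\delta$. Up to the additive constant $\mathbb EV_n(X_n)$, the loss (3.1) equals
$$
\ell_n(A)=\mathbb E\Big[hG_n(X_n,A(X_n))+W_{n+1}\big(F(X_n,A(X_n),\varepsilon_{n+1})\big)\Big].
$$
We have $\ell_n(\hat a_n)=w_n$. Because the training measures are generated by $\pi$, we also have $\ell_n(\pi_n)=h\gamma_n+w_{n+1}$. Therefore
$$
\Delta_n:=w_{n+1}+h(\gamma_n+\delta_n)-w_n\ \ge\ \ell_n(\pi_n)-\ell_n(A)\qquad\text{for all }A\in\mathcal A. \tag{4.3}
$$
Taking $A=\pi_n$ gives $\Delta_n\ge0$. Summing over dates gives $w_n\le S_n$ and $\sum\Delta_n=S_0-w_0$. Hence (4.2) follows once we show
$$
S_0\le C\sum\Delta_n+C\bar\delta. \tag{4.4}
$$

*Step 2: comparison with the optimal feedback.* Since $\sigma$ is uncontrolled, replacing $\pi_n$ by $A$ moves the next state by at most $Lh|A-\pi_n|(X_n)$. Lemma 4.6, Minkowski's inequality and (4.1) give
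$$
\ell_n(A)\le L^2h\|A-a_n^*\|_n^2+\big(\sqrt{w_{n+1}}+Ch\|A-\pi_n\|_n\big)^2,
$$
where
$$
\|A-\pi_n\|_n\le\|A-a_n^*\|_n+L\sqrt{\gamma_n}.
$$
Let $A$ approach the infimum defining $\delta_n^{\rm approx}$. By (4.3),
$$
\Delta_n\ge h\gamma_n-Ch\delta_n-Ch\sqrt{w_{n+1}(\gamma_n+\delta_n)}-Ch^2(\gamma_n+\delta_n).
$$
For small $h$, Young's inequality yields $h\gamma_n\le2\Delta_n+Ch(w_{n+1}+\delta_n)$. Since $w_{n+1}\le S_{n+1}$,
$$
S_n\le(1+Ch)S_{n+1}+2\Delta_n+Ch\delta_n.
$$
The discrete Gronwall lemma gives (4.4). ∎

With controlled volatility, a change of action moves the state by order $\sqrt h$, so Step 2 fails. We control the additional terms by the quadratic variation of $\nabla W_n(X_n)$, which is the gradient for the *new* policy evaluated along the *old* trajectory.

**Proof of Theorem 4.4.** We keep the notation of Step 1 above and prove (4.4). Let $\mathbb E_n$ denote conditional expectation given $\varepsilon_1,\dots,\varepsilon_n$. Put
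$$
p_n=\nabla W_n(X_n),\qquad y_n=\mathbb E|p_n|^2,\qquad z_n=\frac1h\mathbb E|p_{n+1}-\mathbb E_np_{n+1}|^2,\qquad\zeta_n^2=y_{n+1}+z_n,
$$
and define $Z_n\ge0$ by
$$
Z_n^2=|\mathbb E_np_{n+1}|^2+h^{-1}\mathbb E_n|p_{n+1}-\mathbb E_np_{n+1}|^2.
$$
Then $y_N=0$ and $\mathbb EZ_n^2\le\zeta_n^2$. Splitting $p_{n+1}$ into its conditional mean and its fluctuation shows that, for any square-integrable random vector $\eta$,
$$
|\mathbb E_n[p_{n+1}\cdot\eta]|\le Z_n\Big(|\mathbb E_n\eta|+\sqrt{h\,\mathbb E_n|\eta|^2}\Big). \tag{4.5}
$$

For $A\in\mathcal A$, set
$$
s=|A-\pi_n|(X_n)\le L,\qquad \xi=F(X_n,A(X_n),\varepsilon_{n+1})-X_{n+1}.
$$
We have $|\mathbb E_n\xi|\le Lhs$, and $\mathbb E_n|\xi|^j\le Ch^{j/2}s^j$ for $1\le j\le4$. Taylor's formula gives
$$
\ell_n(A)=h\,\mathbb EG_n(X_n,A(X_n))+w_{n+1}+\mathbb E[p_{n+1}\cdot\xi]+\mathbb ER, \tag{4.6}
$$
where $R$ is the remainder in the first-order expansion of $W_{n+1}(X_{n+1}+\xi)$. By (4.5) and Lemma 4.6,
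$$
|\mathbb E[p_{n+1}\cdot\xi]|\le Ch\zeta_n\|A-\pi_n\|_n,\qquad|\mathbb ER|\le Ch\|A-\pi_n\|_n^2. \tag{4.7}
$$

*Step 1: the old gap.* Take $A=\pi_n+\tau(\bar A-\pi_n)$, where $0<\tau\le1$ and $\bar A\in\mathcal A$ approaches the infimum defining $\delta_n^{\rm approx}$. The convexity of $\mathcal A$ and of $G_n(x,\cdot)$, together with (4.3), (4.6) and (4.7), gives
$$
\Delta_n/h\ge\tau\gamma_n-C\tau\delta_n-C\tau\zeta_n\sqrt{\gamma_n+\delta_n}-C\tau^2(\gamma_n+\delta_n).
$$
Fixing $\tau$ small and using Young's inequality, we obtain
$$
h\gamma_n\le C\big(\Delta_n+h\zeta_n^2+h\delta_n\big). \tag{4.8}
$$

*Step 2: the new gap.* From now on $A=\hat a_n$. Put $\hat\gamma_n=\mathbb EG_n(X_n,\hat a_n(X_n))$, so that $\mathbb Es^2\le C(\gamma_n+\hat\gamma_n)$. We claim that
$$
\hat\gamma_n\le C\big(\gamma_n+\delta_n+\zeta_n^2+w_{n+1}\big). \tag{4.9}
$$
The reason is that a nonnegative $C^3$ function cannot be very concave where it is small. Indeed, for a unit vector $v$ and $0<r\le1$,
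$$
0\le W_{n+1}(x+rv)+W_{n+1}(x-rv)\le2W_{n+1}(x)+r^2D^2W_{n+1}(x)[v,v]+Cr^3.
$$
Applying this at $x=X_{n+1}$ gives
$$
R\ge-\big(Cr+r^{-2}W_{n+1}(X_{n+1})\big)|\xi|^2-C|\xi|^3.
$$
The conditional variance of $W_{n+1}(X_{n+1})$ is at most $Ch$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_n\big[W_{n+1}(X_{n+1})|\xi|^2\big]\le Chs^2\big(\mathbb E_nW_{n+1}(X_{n+1})+\sqrt h\big).
$$
Using $s\le L$, we conclude that
$$
\mathbb ER\ge-Ch\big(r+r^{-2}\sqrt h\big)(\gamma_n+\hat\gamma_n)-Chr^{-2}w_{n+1}.
$$
Insert this in (4.6) and use $\ell_n(\hat a_n)\le\ell_n(\pi_n)+h\delta_n$:
$$
\hat\gamma_n\le\gamma_n+\delta_n+C\zeta_n\sqrt{\gamma_n+\hat\gamma_n}+C\big(r+r^{-2}\sqrt h\big)(\gamma_n+\hat\gamma_n)+Cr^{-2}w_{n+1}.
$$
Choosing first $r$ and then $h_0$ small proves (4.9).

*Step 3: the gradient along the old trajectory.* Let $\hat G,\hat b,\hat\sigma$ be the compositions of $G_n,b,\sigma$ with $x\mapsto(x,\hat a_n(x))$. Then
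$$
W_n(x)=h\hat G(x)+\mathbb E\,W_{n+1}\big(x+h\hat b(x)+\sqrt h\,\hat\sigma(x)\varepsilon_{n+1}\big).
$$
Differentiate at $x=X_n$ in a unit direction $v$. With
$$
\hat p=\nabla W_{n+1}(X_{n+1}+\xi),\qquad \eta=hD\hat b\,v+\sqrt h\,(D\hat\sigma\,v)\varepsilon_{n+1},
$$
this gives
$$
(p_n-\mathbb E_np_{n+1})\cdot v=h\nabla\hat G\cdot v+\mathbb E_n[\hat p-p_{n+1}]\cdot v+\mathbb E_n[(\hat p-p_{n+1})\cdot\eta]+\mathbb E_n[p_{n+1}\cdot\eta].
$$
We bound the four terms uniformly in $v$.

- Since $\sqrt{\hat G}$ is $C$-Lipschitz, the first is at most $Ch\sqrt{\hat G(X_n)}$.
- The vector $\hat p-p_{n+1}$ differs from $D^2W_{n+1}(X_n)\xi$ by at most $C|\xi|(|X_{n+1}-X_n|+|\xi|)$. Since $b$, $\sigma$ and $s$ are bounded, the second term is at most $Chs$.
- Since $|\hat p-p_{n+1}|\le C|\xi|$ and $\mathbb E_n|\eta|^2\le Ch$, the third is at most $Chs$.
- By (4.5), the fourth is at most $ChZ_n$.

Now $\mathbb E|\mathbb E_np_{n+1}|^2=y_{n+1}-hz_n$. Minkowski's inequality and (4.9) therefore give
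$$
\sqrt{y_n}\le\sqrt{y_{n+1}-hz_n}+Ch\sqrt{\zeta_n^2+\gamma_n+\delta_n+w_{n+1}}.
$$

*Step 4: conclusion.* Since $\theta_n$ increases and $w_{n+1}\le S_{n+1}$, we have $\sum h\theta_nw_{n+1}\le T\sum h\theta_n(\gamma_n+\delta_n)$. Lemma 2.1 then gives, for $\lambda$ large and $h\le1/\lambda$,
$$
\sum h\theta_n\zeta_n^2\le\frac C\lambda\sum h\theta_n(\gamma_n+\delta_n),
$$
with $C$ independent of $\lambda$. Multiply (4.8) by $\theta_n$, sum, and fix $\lambda$ large enough to absorb the terms in $\gamma_n$ on the right. Since $e^{-\lambda T}\le\theta_n\le1$, this proves (4.4). ∎

### 4.2. Hybrid-Now algorithm

Hybrid-Now fits values, but its controls depend on gradients. Passing from one to the other requires noise.

**(HV)** The matrix $\sigma$ is constant, and $\varsigma^2I\le\sigma\sigma^\top\le L^2\varsigma^2I$ for some $\varsigma>0$. The class $\mathcal V$ is convex. All $\Phi\in\mathcal V$, and $V_0,\dots,V_N$, have $L$-Lipschitz gradients.

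Convex classes arise by fixing the hidden layers of a network, or by bounding the total variation of a shallow network without bounding its width. Define
$$
\mathcal D(\pi)=\sum h\,\mathbb E\big|(\pi_n-a_n^*)(X_n^\pi)\big|^2.
$$
By (2.1) and (4.1), $L^{-2}\mathcal D\le\mathcal E\le L^2\mathcal D$.

**Theorem 4.7.** *Assume (HF), (HA), (HG) and (HV). Let $\lambda\ge\lambda_0$ and $h\le1/\lambda$. Let $\pi$ be any $L$-Lipschitz policy, let $\hat a$ be any output of the Hybrid-Now sweep, and set $\pi_n^+=(1-\theta_n)\pi_n+\theta_n\hat a_n$. Then $\pi^+$ is an $L$-Lipschitz policy, and*
$$
\mathcal D(\pi^+)\le\Big(1-\frac12e^{-\lambda T}\Big)\mathcal D(\pi)+C\sum h\tilde\delta_n,\qquad\tilde\delta_n:=\delta_n+\frac{\delta_n^V}{\varsigma^2h^2}. \tag{4.10}
$$

**Comment.** The contraction factor is independent of $d$, $q$, $N$ and the noise level $\varsigma$. The regression errors accumulate only polynomially in $N$. The class $\mathcal V$ has to approximate $V_n$, but it need not approximate the regression targets met during the sweeps. In the proof, the two inequalities (2.2) take the place of a density ratio.

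**Proof of Theorem 4.7.** Let $[\varphi]_n$ denote the standard deviation of $\varphi$ under $\mu_n$. Changing the noise from $\varepsilon$ to $\varepsilon'$ moves $X_n$ by at most
$$
C\varsigma\sqrt h\sum_{k\le n}|\varepsilon_k-\varepsilon_k'|\le C\varsigma\Big(\sum_{k\le n}|\varepsilon_k-\varepsilon_k'|^2\Big)^{1/2}.
$$
For $n\ge1$ the measure $\mu_n$ is absolutely continuous, so (2.2) gives
$$
[\varphi]_n\le C\varsigma\|\nabla\varphi\|_n \tag{4.11}
$$
for locally Lipschitz $\varphi$ with a gradient of polynomial growth. For $n=0$ the left side vanishes.

Fix $n$, and introduce
$$
u=\hat V_{n+1}-V_{n+1},\qquad\bar u(x)=\mathbb E\,u(x+\sqrt h\,\sigma\varepsilon_1),\qquad m^A(x)=x+hb(x,A(x)).
$$
Then $P^{A(x)}u(x)=\bar u(m^A(x))$, and $\nabla\bar u$ is $2L$-Lipschitz. Put
$$
\phi_n=\|\pi_n-a_n^*\|_n,\qquad\psi_n=\|\hat a_n-a_n^*\|_n,
$$
$$
z_n=\|(\nabla\bar u)\circ m^{\pi_n}\|_n^2,\qquad y_n=\varsigma^{-2}[\hat V_n-V_n]_n^2.
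$$
Note that $y_N=0$. In this proof $C$ does not depend on $\lambda$, and $h$ is made small by increasing $\lambda_0$.

*Step 1: the control.* Up to an additive constant,
$$
\mathcal L_n(A)=\int\big(hG_n(x,A(x))+\bar u(m^A(x))\big)\,\mu_n(dx).
$$
Pointwise, we have
$$
|\bar u\circ m^A-\bar u\circ m^{\hat a_n}|\le Lh|A-\hat a_n|\Big(|(\nabla\bar u)\circ m^{\pi_n}|+Ch|A-\pi_n|+Ch|\hat a_n-\pi_n|\Big).
$$
Compare $\hat a_n$ with networks $A$ approaching the infimum in $\delta_n^{\rm approx}$. By (4.1),
$$
L^{-2}\psi_n^2\le C\delta_n+C\big(\psi_n+\sqrt{\delta_n}\big)\Big(\sqrt{z_n}+h\big(\phi_n+\psi_n+\sqrt{\delta_n}\big)\Big).
$$
For small $h$, it follows that
$$
\psi_n^2\le C\big(z_n+h^2\phi_n^2+\delta_n\big). \tag{4.12}
$$

*Step 2: the regression.* The regression function in operation (ii) is
$$
U=V_n+\bar u\circ m^{\pi_n}+\varrho,\qquad\varrho=hG_n(\cdot,\hat a_n(\cdot))+\bar u\circ m^{\hat a_n}-\bar u\circ m^{\pi_n}.
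$$
Up to an additive constant, $\mathcal R_n(\Phi)=[U-\Phi]_n^2$.

Let $\Pi$ be the projection on the closure of $\mathcal V$ in the Hilbert space $L^2(\mu_n)$ modulo constants. By convexity, $\Pi$ is nonexpansive and $[\hat V_n-\Pi U]_n^2\le\mathcal R_n(\hat V_n)-\inf_{\mathcal V}\mathcal R_n$. The triangle inequality through $\Pi U$ and $\Pi V_n$ gives
$$
[\hat V_n-V_n]_n\le[\bar u\circ m^{\pi_n}]_n+[\varrho]_n+\sqrt{2\delta_n^V}. \tag{4.13}
$$

For the first term on the right, observe that $\bar u(m^{\pi_n}(X_n))=\mathbb E[u(X_{n+1})\mid X_n]$. By the left inequality in (2.2),
$$
\operatorname{Var}(u(X_{n+1})\mid X_n)\ge h\big|\sigma^\top\nabla\bar u(m^{\pi_n}(X_n))\big|^2.
$$
The law of total variance therefore yields
$$
[\bar u\circ m^{\pi_n}]_n^2\le\varsigma^2(y_{n+1}-hz_n).
$$

For the second term, the Jacobians of $m^{\hat a_n}$ and $m^{\pi_n}$ are within $Ch$ of the identity. Also, $G_n(\cdot,\hat a_n(\cdot))$ is the square of a $C$-Lipschitz function. Hence, almost everywhere,
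$$
|\nabla\varrho|\le Ch\Big(|\hat a_n-a_n^*|+|\hat a_n-\pi_n|+|(\nabla\bar u)\circ m^{\pi_n}|\Big).
$$
By (4.11), $[\varrho]_n\le C\varsigma h(\phi_n+\psi_n+\sqrt{z_n})$.

Dividing (4.13) by $\varsigma$ and using (4.12), we obtain
$$
\sqrt{y_n}\le\sqrt{y_{n+1}-hz_n}+Ch\sqrt{z_n+\phi_n^2+\tilde\delta_n}.
$$
Apply Lemma 2.1 and then (4.12) again, noting that $h^2\le1/\lambda$:
$$
\sum h\theta_n\psi_n^2\le\frac C\lambda\sum h\theta_n\phi_n^2+C\sum h\tilde\delta_n. \tag{4.14}
$$

*Step 3: the change of training measure.* Estimate (4.14) concerns the old measures. To transfer it, drive $X^+=X^{\pi^+}$ and $X$ by the same noise, and let $d_n=(\mathbb E|X_n^+-X_n|^2)^{1/2}$. By convexity, $\pi^+$ is $\mathbb A$-valued and $L$-Lipschitz. Thus
$$
d_{n+1}\le(1+Ch)d_n+Lh\theta_n(\phi_n+\psi_n),\qquad d_0=0.
$$
The weights satisfy $\sum_{k<n}h\theta_k\le\theta_n/\lambda$. Gronwall's lemma and the Cauchy–Schwarz inequality give
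$$
d_n^2\le\frac{C\theta_n}{\lambda}\sum_kh\theta_k(\phi_k^2+\psi_k^2). \tag{4.15}
$$
Let $\phi_n^+$ be the $L^2$ norm of $(\pi_n^+-a_n^*)(X_n^+)$. Since $\pi_n^+-a_n^*$ is $C$-Lipschitz,
$$
\phi_n^+\le(1-\theta_n)\phi_n+\theta_n\big(\psi_n+Cd_n/\theta_n\big).
$$
By convexity of the square,
$$
(\phi_n^+)^2\le(1-\theta_n)\phi_n^2+2\theta_n\psi_n^2+Cd_n^2/\theta_n.
$$
Multiply by $h$, sum, and use (4.14) and (4.15):
$$
\mathcal D(\pi^+)\le\mathcal D(\pi)-\Big(1-\frac C\lambda\Big)\sum h\theta_n\phi_n^2+C\sum h\tilde\delta_n.
$$
Taking $\lambda_0\ge2C$ and using $\theta_n\ge e^{-\lambda T}$ proves (4.10). ∎

### 4.3. Estimation error and sample size

The three theorems hold however the networks are fitted. As in [7], we now suppose that each fit minimizes its empirical loss on $M$ fresh samples. A sweep then uses $O(MN^2)$ draws of the noise.

**(HR)** There are $B\ge2$ and $K\ge1$ with the following properties.

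- The functions $f_n$, $g$ and all $\Phi\in\mathcal V$ are bounded by $B$ and $B$-Lipschitz.
- The diameter of $\mathbb A$ is at most $B$, and $\mathbb E|X_n^\pi|\le B$ for every policy $\pi$.
- For $0<r\le1$, the classes $\mathcal A$ and $\mathcal V$ have $r$-nets of size at most $(B/r)^K$ in the norm $\sup_x|\varphi(x)|/(1+|x|)$.

For networks of fixed depth with bounded weights and Lipschitz activations, $K$ can be taken to be the number of parameters. The constant $B$ may grow with the dimension, since it enters the bounds only polynomially. Set
$$
\rho_M=\sqrt{K\log(BM)/M}.
$$

**Lemma 4.8.** *Assume (HF), (HA) and (HR). If $\sigma$ is constant, then $\mathbb E\delta_n^{\rm esti}\le CB^2\rho_M$ for both algorithms, and $\mathbb E[\mathcal R_n(\hat V_n)-\inf_{\mathcal V}\mathcal R_n]\le CB^2\rho_M$. For NNContPI with general $\sigma$,*
$$
\mathbb E\delta_n^{\rm esti}\le CBN(Nd')^{1/4}\rho_M.
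$$

**Proof.** See Appendix C. ∎

Let $\delta_{\mathcal A}$ and $\delta_{\mathcal V}$ be deterministic upper bounds for $\delta_n^{\rm approx}$ and $\inf_{\mathcal V}\operatorname{Var}_{\mu_n}(\Phi-V_n)$, over all dates and all training measures that can occur. Taking expectations in (4.2) and (4.10), and iterating, gives the following.

**Corollary 4.9.** *Assume (HR).*

*(i) Under the hypotheses of Theorem 4.3 with constant $\sigma$, the plain iteration of NNContPI satisfies*
$$
\mathbb E\,\mathcal E(\pi^k)\le(1-c)^k\mathcal E(\pi^0)+C\big(\delta_{\mathcal A}+B^2\rho_M\big).
$$

*(ii) Under the hypotheses of Theorem 4.3 or 4.4 with general $\sigma$, the same bound holds with $BN(Nd')^{1/4}\rho_M$ in place of $B^2\rho_M$.*

*(iii) Under the hypotheses of Theorem 4.7 with $\lambda=\lambda_0$, the graded iteration of Hybrid-Now satisfies*
$$
\mathbb E\,\mathcal E(\pi^k)\le C(1-c)^k\mathcal E(\pi^0)+C\big(\delta_{\mathcal A}+B^2\rho_M\big)+\frac{CN^2}{\varsigma^2}\big(\delta_{\mathcal V}+B^2\rho_M\big).
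$$

### 4.4. Lower bound and counterexamples

We first show that the training measure has to adapt to the problem.

Let $T=1$, $x_0=0$, $g=0$, and let $N$ be a multiple of $4$. Let $\sigma$ be constant with $|\sigma|\le1/20$. Actions $a=(a',a'')$ lie in the centered ball of radius $2$ in $\mathbb R^d\times\mathbb R$, and $b(x,a)=a'$. For a unit vector $v$ and a sign $\iota$, take
$$
f_n(x,a)=|a'-v|^2+|a''-\iota\chi_v(x)|^2,\qquad\chi_v(x)=\big(\tfrac14-|x-\tfrac34v|\big)_+.
$$
Here $V_n=0$. Assumptions (HF), (HA) and (HG) hold with $L=1$ for the class
$$
\mathcal A=\{(v,s\chi_v):|v|=1,\ |s|\le1\},
$$
which contains every optimal feedback of the family. Assumption (HR) holds with $K=d+1$ and an absolute constant $B$. By Corollary 4.9(i), for small $h$, any fixed accuracy is reached with $O(1)$ sweeps and $M=O(d\log(d+1))$.

**Proposition 4.10.** *Consider an algorithm that draws $M$ states per date from measures not depending on $(v,\iota)$, and observes the running cost only through the functions $f_n(x,\cdot)$ at those states. If $NM\le\frac12e^{d/4}$, then for some $(v,\iota)$ its output has expected error at least $1/1600$.*

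**Proof.** Draw $(v,\iota)$ uniformly. For a fixed $x$, any two unit vectors with $\chi_v(x)>0$ are at distance less than $2/3$, so their inner product exceeds $7/9$. A spherical cap $\{v\cdot v_0\ge t\}$ has measure at most $e^{-dt^2/2}$ [17]. Hence $\mathbb P(\chi_v(x)>0)\le e^{-d/4}$.

With probability at least $1/2$, the function $\chi_v$ therefore vanishes at all training states. On this event the output does not depend on $\iota$. Its cost, averaged over $\iota$, is $r_1^2+r_2^2$ or more, where
$$
r_1^2=\sum h\,\mathbb E|\alpha_n'-v|^2,\qquad r_2^2=\sum h\,\mathbb E\chi_v(X_n)^2
$$
are computed along the output policy.

The $L^2$ distance from $X_n$ to $t_nv$ is at most $r_1+1/20$. Moreover $\sum h\chi_v(t_nv)^2\ge1/96$, because the trapezoidal rule overestimates the integral of each convex piece. Since $\chi_v$ is $1$-Lipschitz, we get $r_2\ge1/10-r_1-1/20$. Thus $r_1^2+r_2^2\ge1/800$. ∎

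The proposition applies to Hybrid-Now with any training measures fixed in advance. NNContPI also observes costs along its rollouts. However, on the same event, its empirical loss is minimized at every date by an element of $\mathcal A$ with $s=0$, and the resulting policy has error at least $1/800$.

We next show that the relaxation in Theorem 4.7 cannot be omitted.

**Proposition 4.11.** *Let $d=q=1$, $\mathbb A=\mathbb R$, $b=a$, $\sigma=1$, $f_n=a^2/2$, $g=0$, $x_0=0$, $T=2$, and let $N$ be even. Let $\mathcal A$ consist of the $2$-Lipschitz functions, and $\mathcal V$ of the functions with $2$-Lipschitz derivative. Then (HF), (HA), (HG) and (HV) hold with $L=2$.*

*For every $\eta>0$, the plain iteration of Hybrid-Now has a run in which the sum of all $\tilde\delta_n$, over all dates and sweeps, is at most $\eta$, while $\mathcal E(\pi^k)\to\infty$ geometrically.*

**Proof.** The assumptions are immediate, since $V_n=0$ and $G_n=a^2/2$. Let $j=N/2$. Given the input policy $\pi$, put $m=\mathbb EX_j^\pi$ and
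$$
\varphi(x)=-\tfrac13\big(|x-m|-|m|/10\big)_+^2.
$$
Take $\hat a_n=0$ for $n\ge j$, $\hat V_n=0$ for $n>j$, and $\hat V_j=\varphi$. For $n<j$, use exact dynamic programming.

These functions belong to the prescribed classes. Indeed, suppose $-k_{n+1}\le\hat V_{n+1}''\le0$ with $hk_{n+1}<1$, and let $U(x)=\mathbb E\hat V_{n+1}(x+\sqrt h\,\varepsilon_1)$. Then
$$
\hat V_n'(x)=-\hat a_n(x)=U'(x+h\hat a_n(x)),\qquad\hat V_n''(x)=\frac{U''}{1+hU''}(x+h\hat a_n(x)).
$$
So we may take $1/k_n=1/k_{n+1}-h$. Starting from $k_j=2/3$, we get $k_n\le2$ and $hk_{n+1}<1$ at every step.

Let $X^+$ be the state process of $\hat a$. The first identity above shows that $\hat V_n'(X_n^+)$, $n\le j$, is a martingale. Hence
$$
m^+:=\mathbb EX_j^+=-\mathbb E\varphi'(X_j^+).
$$
Since $|\varphi'(x)+\frac23(x-m)|\le|m|/15$, we obtain $|m^++2m|\le|m|/5$. Therefore $|m^+|\ge\frac95|m|$. By Jensen's inequality, $\mathcal E(\pi)\ge m^2/2$.

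The only error that can be nonzero in the sweep is $\delta_j^V\le\mathbb E\varphi(X_j^\pi)^2$. By Gaussian concentration it is at most $Ce^{-cm^2}$. Starting from a sufficiently large constant policy makes the sum of all errors as small as required. ∎

Finally, in (HG) one cannot replace Lipschitz continuity of $\sqrt{G_n}$ by that of $G_n$.

**Remark 4.12.** Take $d=q=1$, $\mathbb A=[0,1]$, $b=a$, $\sigma=0$, $g=0$, $x_0=0$, $T=2$ and $N$ even. Let $f_n=\frac12(1-a)^2$ for $t_n<1$, and $f_n=a$ afterwards. Then $G_n=f_n$ is smooth and satisfies the lower bound in (HG).

Let $\mathcal A$ consist of the $1$-Lipschitz maps. Take $\pi_n=0$ for $t_n<1$, and $\pi_n(x)=\min(x_+,1)$ afterwards. The state stays at $0$. Playing $a$ at one early date saves at most $ha$ and costs at least $ha$ later. At late dates the action $0$ is optimal. Thus $\pi$ is a fixed point of NNContPI with $\bar\delta=0$, although $\mathcal E(\pi)=1/2$.

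## 5. Conclusion

When the optimal feedback is Lipschitz and nondegenerate, backward neural network algorithms can find their own training measures. Plain repetition suffices for NNContPI, and a graded relaxation suffices for Hybrid-Now. Convergence is global and geometric, with a rate independent of the dimension and of the time step. No bound on a density ratio is needed.

The results have three limitations. The constants from our Gronwall arguments may be doubly exponential in $T$. The minimization at a single date enters through its excess risk, and we do not prove that gradient descent makes this risk small. Assumption (HG) excludes bang-bang controls and strictly binding constraints, and Remark 4.12 shows that the plain iteration can stall in the latter case.

## Appendix A. Proof of Proposition 4.1

In this appendix, constants depend on $L_0$ and $T$. Suppose that $\nabla V_{n+1}$ is Lipschitz. Then $Q_n$ is $C^1$, and
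$$
Q_n(x',a_n^*(x'))-Q_n(x,a_n^*(x'))\le V_n(x')-V_n(x)\le Q_n(x',a_n^*(x))-Q_n(x,a_n^*(x)).
$$
By continuity of $a_n^*$, the function $V_n$ is differentiable and $\nabla V_n(x)=\nabla_xQ_n(x,a_n^*(x))$. Explicitly,
$$
\nabla V_n(x)=h\nabla_xf_n(x,a_n^*(x))+(I+hDb_0(x))^\top\,\mathbb E\nabla V_{n+1}\big(F(x,a_n^*(x),\varepsilon_1)\big).
$$
When $\nabla_xf_n$ and $\nabla g$ are bounded, this recursion gives $|\nabla V_n|\le C$. In both cases of the statement it then gives
$$
\operatorname{Lip}(\nabla V_n)\le(1+Ch)\operatorname{Lip}(\nabla V_{n+1})+Ch.
$$
So all $\nabla V_n$ are $C$-Lipschitz.

It follows that
$$
\nabla_aG_n=\nabla_af_n+b_1^\top\mathbb E\nabla V_{n+1}(F(\cdot,\cdot,\varepsilon_1))
$$
is $C$-Lipschitz in $(x,a)$. For small $h$ it is strongly monotone in $a$, and it vanishes at $a_n^*(x)$. Hence $G_n\ge c|a-a_n^*|^2$ and $|\nabla_aG_n|\le C|a-a_n^*|$.

Since $\nabla_aG_n$ is $C$-Lipschitz in $x$, the map $x\mapsto G_n(x,a)-G_n(x,a')$ is $C|a-a'|$-Lipschitz. As $\nabla_xG_n(x,a_n^*(x))=0$, we also get $|\nabla_xG_n|\le C|a-a_n^*|$. Thus $|\nabla G_n|\le C\sqrt{G_n}$. The functions $\sqrt{G_n+\eta}$ are therefore $C$-Lipschitz for every $\eta>0$, and we let $\eta\to0$. ∎

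## Appendix B. Proof of Lemma 4.6

Let $\hat X_k^x$, $k\ge n$, be the trajectory of $\hat a$ started from $x$ at date $n$. Since the noise is centered, (HF) and (HA) give
$$
\mathbb E|\hat X_{k+1}^x-\hat X_{k+1}^{x'}|^2\le(1+Ch)\,\mathbb E|\hat X_k^x-\hat X_k^{x'}|^2.
$$
By (2.1), $\sqrt{W_n^{\hat a}(x)}$ is the norm of the process $\sqrt{G_k(\hat X_k^x,\hat a_k(\hat X_k^x))}$ in $L^2$, each date having weight $h$. The first assertion follows from (HG) and the triangle inequality.

Now assume (HS). The compositions $\hat b_k,\hat\sigma_k,\hat f_k$ of the coefficients with $\hat a_k$ have derivatives of orders $1$, $2$, $3$ bounded by $C$. Let $U_k$ be a derivative of order $j\in\{1,2,3\}$ of $x\mapsto\hat X_k^x$ along fixed unit vectors. Then $|U_n|\le1$ and
$$
U_{k+1}=U_k+h(D\hat b_k\,U_k+\beta_k)+\sqrt h\,(D\hat\sigma_k\,U_k+\beta_k')\varepsilon_{k+1}.
$$
The terms $\beta_k,\beta_k'$ are adapted. They vanish for $j=1$, and otherwise are bounded by $C$ times a sum of products of norms of lower-order directional derivatives.

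For $\nu\ge2$, Burkholder's inequality in Euclidean space and the Gaussian bound $\mathbb E|\Sigma\varepsilon_1|^\nu\le C_\nu|\Sigma|^\nu$ have dimension-free constants. They give
$$
\|U_k\|_{L^\nu}^2\le C_\nu\Big(1+\sum_{n\le i<k}h\big(\|U_i\|_{L^\nu}^2+\|\beta_i\|_{L^\nu}^2+\|\beta_i'\|_{L^\nu}^2\big)\Big).
$$
By Gronwall's lemma and induction on $j$, every such moment is bounded in terms of $L$, $T$ and $\nu$. We may therefore differentiate
$$
V_n^{\hat a}(x)=\mathbb E\Big[\sum_{k\ge n}h\hat f_k(\hat X_k^x)+g(\hat X_N^x)\Big]
$$
three times under the expectation, and the derivatives are bounded by $C$. Subtracting $V_n$ completes the proof. ∎

## Appendix C. Proof of Lemma 4.8

We condition on all earlier fits. Consider a sample loss that is bounded by $B_1$ and is $\Xi$-Lipschitz in the network for the norm in (HR), where $\Xi$ may be random. Apply Hoeffding's maximal inequality on a net of radius $r=[M(1+\mathbb E\Xi/B_1)]^{-1}$. The expected supremum of the absolute difference between the empirical and true means is at most
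$$
B_1\sqrt{\frac{2\log(2(B/r)^K)}M}+2r\,\mathbb E\Xi\ \le\ CB_1\sqrt{\frac{K\log\big(BM(1+\mathbb E\Xi/B_1)\big)}M}. \tag{C.1}
$$
The excess risk of an empirical minimizer is at most twice this supremum.

Suppose first that $\sigma$ is constant. Two rollouts with the same initial state and noise, and first actions $a$ and $a'$, stay within $Ch|a-a'|$ of each other. So, for either algorithm, the sample loss divided by $h$ is $CB$-Lipschitz in the action. Subtract its value at a fixed action. Then (C.1) applies with $B_1=CB^2$ and $\Xi=CB(1+|X_n|)$, which gives the first bound.

For the regression, the residual is bounded by $CB$. Apply (C.1) to the residual and to its square. The expected uniform deviation of the empirical variance is then at most $CB^2\rho_M$, which gives the second bound.

For general $\sigma$, apply (C.1) to the cost of the rollout itself, with $B_1=CB$ and
$$
\Xi=CB(1+|X_n|)\prod_{k=n+1}^N\big(1+Ch+C\sqrt h\,|\varepsilon_k|\big).
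$$
By independence, $\mathbb E\Xi\le CB^2e^{C\sqrt{Nd'}}$. Dividing the resulting estimate by $h$ gives the last bound. ∎
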